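# Sharp storage and stopping bounds for data-based online reinforcement learning with a value-based novelty test

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many samples an online reinforcement learning algorithm keeps when it judges novelty by the estimated values of successor states. This test was introduced with the kd-CPAC algorithm and was reported to keep a bounded number of samples per neighborhood. We show that it does not. Up to factors depending on the parameters and the local packing number, the worst-case storage is the product of the packing number and the Grundy domination number of the state space. The latter is infinite already for an interval. On Lipschitz systems with two actions and episodes of length $T$, the worst-case stopping time is $\Theta(2^T)$ episodes, the order of exhaustive search. For $\tau$ smoothed observations in dimension $n\ge2$, the worst-case expected storage is $\Theta(\tau^{n/(n+1)})$ under the maximum norm and $\Theta(\tau^{(n+1)/(n+3)})$ under the Euclidean norm. A one-sided test restores a packing bound.

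**Keywords** Reinforcement learning · Sample storage · Grundy domination · Smoothed analysis

## 1 Introduction

An online reinforcement learning (RL) algorithm that plans directly from data must decide which observations to keep. This decision fixes its memory and its number of planning calls. If learning ends when the data stop changing, it also fixes the running time.

For finite systems the accounting is well understood. $E^3$ [1] and R-max [2] need a fixed number of samples per state-action pair. Delayed Q-learning [3] accepts an update only when it lowers an estimate by a fixed amount.

For continuous systems, Metric-$E^3$ [4] and C-PACE [5] judge novelty by distance from earlier samples, and a packing argument limits the number of novel observations. Similar arguments give finite dictionaries in kernel methods [6, 7]. The algorithms of [8, 9] for deterministic systems take continuity constants as inputs. Zhu and Zhao [10] avoid such constants in kd-CPAC by a different test: an observation is kept if the estimated value of its successor differs from those of all its neighbors' successors. They state a bound on the size of every neighborhood [10, Lemma 4] and deduce a bound on the stopping time [10, Theorem 2].

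This test resembles the condensed nearest neighbor rule [11], except that the labels are the learner's own estimates. Two samples that looked different on arrival may later look alike, which makes room for a third. The packing argument of [10] does not account for this. We ask how much data the test really keeps, a question that to our knowledge has not been studied elsewhere.

The contributions are as follows. We identify the quantity that governs storage as the Grundy domination number [12]. We determine the worst-case stopping time for two actions up to a constant factor, which disproves the two statements of [10] just mentioned. We find the exact growth exponents of storage for smoothed data in the sense of [13], and show that they depend on the norm. Finally, we show that removing one absolute value repairs the algorithm.

Section 2 formulates the problem and Sect. 3 introduces the geometric quantities. The main results are stated in Sect. 4 and proved in Sect. 5. Section 6 gives three examples and Sect. 7 concludes.

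## 2 Formulation of the storage problem

A deterministic system $(S,A,R,F)$ has a bounded metric state space $(S,d)$, a finite action set $A$, rewards $R(s,a)\in[0,1]$ and transitions $F(s,a)\in S$. The discount factor is $\gamma\in(0,1)$, and $V_{\max}=1/(1-\gamma)$. We write $Q$ and $V$ for the optimal value functions. The system is *$(\alpha,\beta)$-Lipschitz* if, for every $a$, the map $R(\cdot,a)$ is $\alpha$-Lipschitz and $F(\cdot,a)$ is $\beta$-Lipschitz.

We recall kd-CPAC from [10]. Its parameters are a radius $\delta>0$ and a tolerance $\varepsilon_K>0$. A *ball* always means a set $B(x)=\{s:d(s,x)\le\delta\}$. A sample $(\hat s,a,\hat r,\hat s')$ has *source* $\hat s$ and *successor* $\hat s'$. It is a *neighbor* of $(s,a)$ if $s\in B(\hat s)$.

Let $D_t$ be the set of samples stored before step $t$, with $D_0=\emptyset$. The data-based Q function is the unique bounded solution of

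$$
\hat Q_t(s,a)=\min_{\text{neighbors of }(s,a)\text{ in }D_t}\big[\hat r+\gamma\hat V_t(\hat s')\big],\qquad \hat V_t(s)=\max_a\hat Q_t(s,a),\tag{1}
$$

where an empty minimum equals $V_{\max}$. The right side defines a monotone $\gamma$-contraction. We call $\hat r+\gamma\hat V_t(\hat s')$ the *backup* of the sample.

**Definition 1** *(Known)* [10] The observation $(s_t,a_t,r_t,s'_t)$ is *known* if some neighbor of $(s_t,a_t)$ in $D_t$ satisfies

$$
|\hat V_t(\hat s')-\hat V_t(s'_t)|\le\varepsilon_K.\tag{2}
$$

The algorithm acts greedily with respect to $\hat Q_t$ and stores exactly the observations that are not known. In the episodic case it restarts from a fixed state $s_0$ every $T$ steps, and it stops after the first episode in which nothing is stored. The kd-tree serves only to find neighbors. All our results hold for every way of breaking ties.

The bounds stated in [10] are $N_c=\lfloor V_{\max}/\varepsilon_K\rfloor$ neighbors for any pair $(s,a)$, and $N_\delta N_c|A|$ episodes until stopping. Here $N_\delta$ is the largest size of a cover of $S$ by balls from which no ball can be removed.

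## 3 Ladders for the counting of samples

A set is *separated* if its points are pairwise more than $\delta$ apart. Let $P$ be the largest size of a separated set, which we assume finite. Let $\kappa$ be the largest size of a separated subset of one ball. For the maximum norm in $\mathbb R^n$ we have $\kappa\le2^n$.

We use $P$ because minimal covers can be arbitrarily dense [14, Sect. 5]. In fact, $N_\delta=\infty$ on a cube of dimension at least two with the maximum norm, as the Appendix shows.

**Definition 2** *(Ladder)* A *ladder* of length $g$ is a sequence of pairs $(x_1,y_1),\dots,(x_g,y_g)$ such that

$$
y_k\in B(x_k)\setminus\bigcup_{i<k}B(x_i)\qquad(1\le k\le g).
$$

Let $G$ be the supremum of the lengths of ladders.

Thus $G$ is the Grundy domination number [12] of the graph joining states at distance at most $\delta$. Taking $x_k=y_k$ shows that $G\ge P$. If $S$ contains a segment longer than $\delta$, then $G=\infty$: take an increasing sequence $x_k$ near its left end and put $y_k=x_k+\delta$.

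**Lemma 1** *Let $\emptyset=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_k$ be unions of balls. Then $k\le G$. If $U_k\ne S$, then $k\le G-1$.*

For random data we need to measure how many different unions there are. A class of sets has *entropy exponent* $\theta$ if there is a constant $C$ with the following property. For each $\eta\in(0,1]$ there are at most $\exp(C\eta^{-\theta})$ pairs of measurable sets $E^-\subseteq E^+$, called *brackets*, with $\operatorname{vol}(E^+\setminus E^-)\le\eta$, such that every set of the class lies between the two sets of some bracket.

**Lemma 2** *Let $S=[0,1]^n$ with $n\ge2$. The class of intersections of $|A|$ finite unions of balls has entropy exponent*

$$
\theta=n-1\ \ \text{for the maximum norm},\qquad \theta=\frac{n-1}{2}\ \ \text{for the Euclidean norm}.\tag{3}
$$

## 4 Storage and stopping time of kd-CPAC

The two lemmas of this section hold for any sequence of observations with rewards in $[0,1]$.

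### 4.1 Sublevel sets

**Lemma 3** *The functions $\hat Q_t$ take values in $[0,V_{\max}]$ and are nonincreasing in $t$. For $v<V_{\max}$, the set $\{s:\hat Q_t(s,a)\le v\}$ is a finite union of balls.*

Put $L=\lceil V_{\max}/\varepsilon_K\rceil$. Divide the values into the bands $I_0=[0,\varepsilon_K]$ and $I_j=(j\varepsilon_K,(j+1)\varepsilon_K]$ for $1\le j<L$. For $j\ge1$ define

$$
U_t^j=\{s:\hat V_t(s)\le j\varepsilon_K\}=\bigcap_{a\in A}\{s:\hat Q_t(s,a)\le j\varepsilon_K\}.\tag{4}
$$

These sets increase with $t$.

### 4.2 Repeated storage

**Definition 3** *(Type)* A sample stored at step $t$ has *type* $(a,j)$ if $a_t=a$ and $\hat V_t(s'_t)\in I_j$.

A type can recur in a neighborhood only after a sublevel set has grown over the earlier successor.

**Lemma 4** *Suppose samples of the same type $(a,j)$ are stored at steps $t<u$, and $d(s_t,s_u)\le\delta$. Then $j\ge1$ and $s'_t\in U_u^j\setminus U_t^j$.*

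### 4.3 Main theorems

To realize a lower bound on a single trajectory, we add a rest state and a clock to a bounded metric space $X$. Let

$$
X^+=(X\cup\{o\})\times[0,\delta]
$$

with the maximum metric, where $o$ is at distance $\operatorname{diam}X+2\delta$ from every point of $X$. Balls do not distinguish clock values, so passing from $X$ to $X^+$ increases each of $P$ and $G$ by one.

**Theorem 1** *(Storage)*

*(a) For every sequence of observations, kd-CPAC stores at most $|A|^2LPG$ samples.*

*(b) Let $\varepsilon_K<1$. Let $X$ have parameters $P,\kappa$ and a ladder of length $g$. For every $A$ and $\gamma$, there is a deterministic system on a finite subset of $X^+$ on which one trajectory of kd-CPAC stores at least $(P-\kappa+1)g$ samples.*

Since $P-\kappa+1\ge P/\kappa$, the worst-case storage over systems in $X^+$ is of order $PG$ for fixed $|A|$, $L$ and $\kappa$. In particular, it is finite exactly when $G$ is finite.

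The systems in part (b) may have large Lipschitz constants. In the next theorem these constants are fixed, and so is the state space.

**Theorem 2** *(Stopping time) Let $|A|=2$. On every deterministic system, kd-CPAC stops within $2^{T+1}$ episodes.*

*Conversely, fix $\gamma\in(0,1)$, $\delta_0>0$ and $0<\lambda<1/4$. There is a box $S\subset\mathbb R^4$, with the maximum norm, with the following property. For all integers $k\ge1$ and $0\le m\le k$, there is a $(120\lambda/\delta_0,\,142)$-Lipschitz system on $S$ such that, whenever*

$$
T\ge k+m+10,\qquad \varepsilon_K<\lambda,\qquad \delta_0\le\delta<\Big(1+\frac{2^{m-k}}{10}\Big)\delta_0,
$$

*kd-CPAC stores a sample in each of its first $2^k$ episodes. For these radii, $N_\delta\le4$.*

With $m=0$, the worst-case stopping time lies between $2^{T-10}$ and $2^{T+1}$. With $m=k$, one system forces $2^{\lfloor T/2\rfloor-5}$ episodes for every $\delta\in[\delta_0,1.1\delta_0)$. Hence a small perturbation of the radius does not help.

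We next restrict the precision of the data. Following [13], call a random sequence of observations *$\Lambda$-smooth* if each $s'_t$, conditionally on all earlier observations, has a density at most $\Lambda$. This covers any trajectory with additive process noise of bounded density.

**Theorem 3** *(Smoothed storage) Let $S=[0,1]^n$ with $n\ge2$, and put*

$$
\chi=\frac{n}{n+1}\ \ \text{for the maximum norm},\qquad \chi=\frac{n+1}{n+3}\ \ \text{for the Euclidean norm}.
$$

*(a) Every $\Lambda$-smooth sequence satisfies $\mathbb E|D_\tau|\le C\tau^\chi$ for all $\tau\ge1$, where $C$ depends only on $n,\delta,|A|,L,\Lambda$.*

*(b) Let $\delta\le1/2$, $\varepsilon_K<V_{\max}$ and $\Lambda=(1+2^n)\delta^{-n}$. There are a $(0,1)$-Lipschitz system with one action and a constant $c>0$ with the following property. For every $\tau$, there are independent random sources $s_0,\dots,s_{\tau-1}$ whose one-step observations are $\Lambda$-smooth and give $\mathbb E|D_\tau|\ge c\tau^\chi$.*

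All three lower bounds depend on storing successors that look better than those already recorded. The accuracy guarantee does not need these samples.

**Theorem 4** *(One-sided test) Replace (2) by*

$$
\hat V_t(\hat s')-\hat V_t(s'_t)\le\varepsilon_K.\tag{5}
$$

*Then at most $|A|LP$ samples are stored, so the episodic algorithm stops within $|A|LP+1$ episodes. On an $(\alpha,\beta)$-Lipschitz system, the rewards of its last episode satisfy*

$$
\sum_{t<T}\gamma^tr_t\ge V(s_0)-\frac{\rho+\alpha\delta+\gamma\varepsilon_K}{1-\gamma}-\gamma^TV_{\max},
$$

*where $\rho=\sup\{|Q(s,a)-Q(x,a)|:a\in A,\ d(s,x)\le\delta\}$.*

Accepting only decreases is an established idea [3], and the accuracy argument is that of [10, Lemmas 3 and 5]. We include Theorem 4 because it isolates the cause of the growth.

## 5 Theoretical proof

We begin with the four lemmas.

*Proof (Lemma 1)* Choose $y_i\in U_i\setminus U_{i-1}$ and a ball $B(x_i)\subseteq U_i$ containing $y_i$. These pairs form a ladder. If $y\notin U_k$, the pair $(y,y)$ extends it. □

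*Proof (Lemma 2)* We use two classical facts about a bounded box in $\mathbb R^n$ with $n\ge2$.

- Its subsets that are closed downward in the coordinatewise order have entropy exponent $n-1$ [15, Sect. 8.3].
- Its convex subsets have entropy exponent $(n-1)/2$ ([16]; see [15, Sect. 8.4]).

Unions and intersections of a fixed number of sets preserve an entropy exponent, since the same operations can be applied to brackets. Choose finitely many points such that every point of $S$ is within $\delta/2$ of one of them. It then suffices to treat nonempty finite unions $U\subset\mathbb R^n$ of balls whose centers are within $\delta/2$ of one fixed point. Take that point as the origin.

For the maximum norm, every such ball is a box containing the origin. In each orthant, $U$ is therefore a reflection of a downward closed subset of $[0,3\delta/2]^n$. The first fact applies.

For the Euclidean norm, $U$ contains $\{|y|\le\delta/2\}$ and lies in $\{|y|\le3\delta/2\}$. Only the shell between them matters. Under the inversion $u=y/|y|^2$,

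$$
|y-x|>\delta\iff 1-2x\cdot u-(\delta^2-|x|^2)|u|^2>0.
$$

The last expression is concave in $u$. Hence the complement of $U$ in the shell is the part of the shell mapped into some convex subset of $\{|u|\le2/\delta\}$. On the shell, inversion changes volumes by a bounded factor. Pulling back the brackets of the second fact and taking complements completes the proof. □

*Proof (Lemma 3)* The operator in (1) preserves the functions with values in $[0,V_{\max}]$. On these functions, adding a sample can only lower its output. Monotone iteration gives the same order for the fixed points. For $v<V_{\max}$, the stated set is the union of $B(\hat s)$ over the samples of action $a$ with backup at most $v$. □

*Proof (Lemma 4)* The earlier sample is a neighbor of $(s_u,a)$. Since observation $u$ is stored and $\hat V_u(s'_u)\in I_j$, we have $\hat V_u(s'_t)\notin I_j$. But $\hat V_u(s'_t)\le\hat V_t(s'_t)\in I_j$. So $\hat V_u(s'_t)$ lies below $I_j$, which is the assertion. □

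The constructions use two elementary facts.

**(F1)** Suppose all backups are below $V_{\max}$ and some action has no neighbor at the current state. Then the algorithm takes such an action and stores the observation.

**(F2)** If $Y\subseteq S$ contains all stored successors, then (1) restricted to $Y$ has a unique bounded solution. A proposed $\hat Q_t$ on $Y$ can therefore be verified by substitution.

*Proof (Theorem 1)* (a) Fix a type $(a,j)$. If $j=0$, its sources are separated by Lemma 4, so there are at most $P$ samples of this type.

For $j\ge1$, consider the tuple of the $|A|$ sets intersected in (4). Each is a union of balls that starts empty and increases. When a sample of type $(a,j)$ is stored, one of these sets differs from $S$. By Lemma 1, the tuple has then changed at most $|A|G-1$ times. So at most $|A|G$ tuples occur at such steps. By Lemma 4, samples of this type stored under the same tuple have separated sources. This gives at most $|A|GP$ samples for each of the $|A|L$ types.

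(b) Let $(x_k,y_k)_{k\le g}$ be a ladder and $I$ a separated set of size $P$. The set

$$
W_k=(I\setminus B(x_k))\cup\{x_k\}
$$

is separated and has at least $P-\kappa+1$ points. Let $Z$ consist of $I$ and all ladder points. Choose $0<\lambda<1-\varepsilon_K$ and single out an action $1$.

We prescribe a finite itinerary in $X\cup\{o\}$ that is followed whatever actions are taken. Distinct clock values at its steps, with an absorbing last state, make it a deterministic system. The itinerary has three parts.

1. Make $|A|$ steps $o\to o$.
2. For each $z\in Z$, repeat $o\to z\to o$ a total of $|A|$ times.
3. In round $k=1,\dots,g$, follow $o\to w\to y_k\to o$ for each $w\in W_k$, taking $w=x_k$ last.

All rewards at $o$ are zero, as are all rewards of actions other than $1$. In $X$, action $1$ earns reward $1$, except that the step $x_k\to y_k$ of round $k$ earns $(1-\gamma)\lambda$. Call this step *special*.

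By (F1), part 1 stores a loop at $o$ for every action. Then $\hat V(o)\le\gamma\hat V(o)$, so $\hat V(o)=0$ from then on. By (F1) again, after part 2 every pair in $Z\times A$ has a neighbor with successor $o$.

Suppose now that the special samples stored so far are those of rounds $1,\dots,k-1$. Whatever other steps have been stored, for $z\in Z$ we have

$$
\hat Q(z,a)=0\quad(a\ne1),\qquad
\hat Q(z,1)=\begin{cases}\lambda,&z\in\bigcup_{i<k}B(x_i),\\ 1,&\text{otherwise.}\end{cases}\tag{6}
$$

Indeed, under (6) each special backup equals $(1-\gamma)\lambda+\gamma\lambda=\lambda$, because $y_i\in B(x_i)$. Every other backup of action $1$ with source in $X$ is at least $1$, with equality for the samples of part 2. So (F2) proves (6).

During round $k$, up to and including its special step, the algorithm therefore takes action $1$ in $X$ and has $\hat V(y_k)=1$. Consider a step $w\to y_k$ of this round. The earlier steps of the round into $y_k$ are not its neighbors, because $W_k$ is separated. Every other stored sample with source in $X$ has its successor in $\{o,y_1,\dots,y_{k-1}\}$, where $\hat V\le\lambda<1-\varepsilon_K$. Thus the step is stored. By induction, every round stores at least $|W_k|$ samples. □

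*Proof (Theorem 2)* At most $2+4+\dots+2^T=2^{T+1}-2$ state-action pairs can occur within $T$ steps of $s_0$. None is stored twice, because a stored copy satisfies (2). This proves the upper bound.

For the lower bound, the system uses the learner's data set as a counter. In each episode, the learner's greedy actions carry out two binary searches, one for $\delta$ and one for the counter. The system then presents an observation that increases the counter.

*Step 1: the system.* Measure length in units of $\delta_0/10$, and put $h=2^{-k}$. Then $10\le\delta<11$, and

$$
10+\mu h\le\delta<10+(\mu+1)h\tag{7}
$$

for an integer $0\le\mu<2^m$. The system will not depend on $\mu$.

Subtract $1/2$ from all rewards and $1/(2(1-\gamma))$ from all values, including $V_{\max}$. This changes no decision of the algorithm. The shifted rewards below lie in $[-\lambda,2\lambda]\subset(-1/2,1/2)$, so all backups are below $V_{\max}$.

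The actions are $0$ and $1$. The state is

$$
(p,\xi,\zeta,c)\in S=[-5,30]\times[0,1]^2\times[0,10],
$$

starting at $(-5,0,0,0)$. Whether two states are within $\delta$ depends only on their *positions* $p$. In a minimal cover, any three centers must span more than $2\delta$ in position, since otherwise the middle ball is redundant. Five centers would span more than $40$, so $N_\delta\le4$.

In this proof $t$ denotes time within an episode, and $t^*=9+m+k$. The clock $c$ encodes $\min(t,t^*+1)$, as specified in Step 4. The two searches are as follows.

- At the times $t=8+l$ with $1\le l\le m$, put $\sigma_t=2^{m-l}h$. Action $0$ adds $\sigma_t$ to $\xi$.
- At the times $t=8+m+l$ with $1\le l\le k$, put $\sigma_t=2^{-l}$. Action $0$ adds $\sigma_t$ to $\zeta$.

In all other cases $\xi$ and $\zeta$ are unchanged. The position at time $t$ is determined by their current values:

| Time | Position |
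|---|---|
| $0,1,2$ | $-5$ |
| $3,4,5$ | $30$ |
| $6,7,8$ | $15$ |
| first search | $20-\xi-\sigma_t$ |
| second search | $10+\xi+\zeta+\sigma_t$ |
| $t^*$ | $\zeta+h$ |
| after $t^*$ | $10+\xi+\zeta+h$ |

The steps at times $0,1,3,4,6,7$ are called *loops*, and the step at time $t^*$ is a *write*. The rewards are:

| Step | Action $0$ | Action $1$ |
|---|---|---|
| loop at $-5$ | $-\lambda$ | $0$ |
| loop at $30$ | $(1-\gamma)\lambda$ | $0$ |
| loop at $15$ | $(1-2\gamma)\lambda$ | $2(1-\gamma)\lambda$ |
| write | $0$ | $0$ |
| any other step | $2\lambda$ | $2\lambda$ |

All visited positions are multiples of $h$ in $Y=[-5,1]\cup Y'$, where $Y'=[10,20]\cup\{30\}$.

*Step 2: the Q function.* The three loop positions are separated. By (F1), the first episode stores a loop for each action at each of them before the searches begin.

Let *write $j$* be the write with action $1$ from $jh$ to $10+(\mu+j)h$. Suppose the stored writes are exactly writes $1,\dots,i$. Call a point of $Y'$ *marked* if it is within $\delta$ of $30$ or of the source of a stored write. The point $15$ is unmarked. By (7), the successor of every stored write is marked. We claim that

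$$
\big(\hat Q(p,0),\hat Q(p,1)\big)=
\begin{cases}
(-\lambda,\,0),&p\in[-5,1],\\
(\lambda,\,\gamma\lambda),&p\in Y'\text{ marked},\\
(\lambda,\,2\lambda),&p\in Y'\text{ unmarked}.
\end{cases}\tag{8}
$$

Under (8), the loops at $-5$, $30$ and $15$ have backups $(-\lambda,0)$, $(\lambda,\gamma\lambda)$ and $(\lambda,2\lambda)$, respectively. Each write has backup $\gamma\lambda$, and every other backup is at least $2\lambda$. The ball at $-5$ contains $[-5,1]$ and misses $Y'$. The ball at $15$ contains $[10,20]$. Taking minima returns (8), and (F2) proves the claim.

Thus action $0$ is strictly preferred at marked points, and action $1$ is strictly preferred everywhere else in $Y$.

*Step 3: one more write in every episode.* We show by induction that episode $i+1$ stores write $i+1$, for $0\le i<2^k$.

A position in the first search lies in $(19,20)$, far from all write sources. By (7), it is marked exactly when $\xi+\sigma_t\le\mu h$. The search therefore ends with $\xi=\mu h$.

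A position in the second search lies in $(10,12)$, far from $30$. By (7), for a positive multiple $z$ of $h$ with $z\le1$,

$$
10+\mu h+z\ \text{ is marked}\iff z\le ih.\tag{9}
$$

This search therefore ends with $\zeta=ih$. At time $t^*$, the learner takes action $1$ from $x=(i+1)h$ to $y=10+(\mu+i+1)h$. By (8) and (9), $\hat V(y)=2\lambda$.

Consider any stored neighbor of $(x,1)$. By (7), its source $p$ satisfies $p\le y<12$. There are three possibilities.

- Its source is $-5$. Then its successor is $-5$ or $30$.
- It is a write, or a step after time $t^*$ of an earlier episode. Then its successor is marked.
- It is a step of a second search, taken with action $1$ at some time $t$. Its successor either lies in $[0,1]$ or is the next search position $p-\sigma_{t+1}\le y-h$. In the latter case it is marked, by (9).

In every case the successor has value at most $\lambda$. Since $\varepsilon_K<\lambda$, write $i+1$ is stored. This completes the induction.

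*Step 4: the Lipschitz constants.* Let $J=\{0,\dots,8\}\cup\{8+m,\,t^*-1,\,t^*\}$, and let $\nu_t$ be the distance from $t$ to $J$. Define the clock values by

$$
c_0=0,\qquad c_{t+1}-c_t=2^{-1-\nu_t}\quad(0\le t\le t^*),\qquad c_{t^*+2}=c_{t^*+1}.
$$

The set $J$ has at most twelve elements and two gaps, so $c_{t^*+1}\le(12+4)/2=8$.

For $0\le t\le t^*+1$, define $F$ and $R$ at $c=c_t$ by the rules of Step 1, with next clock value $c_{t+1}$, and clip the output of $F$ to $S$. Clipping does not affect the trajectories above. Interpolate linearly in $c$, and extend constantly beyond $c_{t^*+1}$. Then $F$ is independent of $p$ and is $2$-Lipschitz in $(\xi,\zeta)$. The reward depends only on $c$ and the action.

It remains to bound the slopes in $c$ on each interval $[c_t,c_{t+1}]$. The clock output has slope at most $2$, since $|\nu_{t+1}-\nu_t|\le1$.

If $\nu_t\le1$, the interval has length at least $1/4$. The other outputs change by at most $35$ and the reward by at most $3\lambda$. Their slopes are at most $140$ and $12\lambda$.

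If $\nu_t\ge2$, the times $t,t+1,t+2$ belong to one search. The reward is constant, and the other outputs change by at most

$$
\sigma_t-\sigma_{t+2}\le2^{-\nu_t}=2(c_{t+1}-c_t).
$$

Hence $\beta\le142$, and $\alpha\le120\lambda/\delta_0$ in the original units. □

We turn to smoothed data. The use of brackets against an adaptive smooth sequence follows [13]. The additional point here is that the sets $U_t^j$ are nested, so their increments have total volume at most one.

*Proof (Theorem 3)* With $\theta$ as in (3), we have $\chi=(\theta+1)/(\theta+2)$.

(a) Partition $S$ into finitely many cells of diameter at most $\delta$. It suffices to bound the number of samples with source in one cell and of one type $(a,j)$. For $j=0$ there is at most one, so let $j\ge1$.

Put $q=\lceil\tau^{1/(\theta+2)}\rceil$. Divide time into $q$ blocks $[\tau_{b-1},\tau_b)$ of length at most $2\tau/q$, and write $E_b=U^j_{\tau_b}$. By Lemma 4, each of our samples in block $b$, except possibly the last, has its successor in $E_b\setminus E_{b-1}$.

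Apply Lemma 2 with $\eta=1/q$. Choose brackets $E_b^-\subseteq E_b\subseteq E_b^+$ and set $W_b=E_b^+\setminus E_{b-1}^-$. Then

$$
E_b\setminus E_{b-1}\subseteq W_b,\qquad \sum_{b=1}^q\operatorname{vol}(W_b)\le1+2q\eta=3.
$$

So $W=(W_1,\dots,W_q)$ belongs to a fixed family $\mathcal W$ of at most $\exp(C'q^{\theta+1})$ lists, each of total volume at most $3$.

For a fixed $W\in\mathcal W$, let

$$
M_W=\sum_{b=1}^q\ \sum_{\tau_{b-1}\le t<\tau_b}\mathbb I\{s'_t\in W_b\}.
$$

Given the past, each indicator has mean at most $\Lambda\operatorname{vol}(W_b)$. These bounds sum to at most $6\Lambda\tau/q$. Successive conditioning and $e-1<2$ give $\mathbb E e^{M_W}\le\exp(12\Lambda\tau/q)$. By Jensen's inequality, the expected number of our samples is at most

$$
q+\mathbb E\max_{W\in\mathcal W}M_W\le q+\log\sum_{W\in\mathcal W}\mathbb Ee^{M_W}\le q+C'q^{\theta+1}+\frac{12\Lambda\tau}{q}=O(\tau^\chi).
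$$

(b) Let $R=0$. Take $v=\delta(1,\dots,1)$ for the maximum norm and $v=\delta(0,\dots,0,1)$ for the Euclidean norm. Let $F(x)$ be $x+v$ clipped to $S$. All sources will lie in $[0,\delta]^n$, where there is no clipping.

Every stored successor lies in the ball of its own source. Its value satisfies $\hat V\le\gamma\hat V$ and is therefore zero. Say that $x$ *shadows* $x'$ if $x'+v\in B(x)$. If no earlier source shadows $x'$, then $\hat V(x'+v)=V_{\max}$, and the observation from $x'$ is stored. Shadowing means

$$
x'\le x\ \text{coordinatewise (maximum norm)},\qquad |x'-x|^2\le2\delta(x_n-x'_n)\ \text{(Euclidean norm)}.\tag{10}
$$

Let $q=\lfloor\tau^{1/(\theta+2)}\rfloor$. We may assume that $q$ is large, since the first observation is always stored. Choose disjoint half-open boxes in $[\delta/2,\delta)^n$, arranged in at most $nq$ ordered layers, as follows.

- For the maximum norm, use the grid of $q^n$ equal cubes. A layer consists of the cubes with a given sum of grid indices, and layers are ordered by increasing sum.
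- For the Euclidean norm, use $q$ slabs of height $\delta/(2q)$, ordered by increasing $x_n$. In each slab place $\lfloor\sqrt q/4\rfloor^{n-1}$ boxes of full height, with other sides $\delta/\sqrt q$ and mutual distances at least $\delta/\sqrt q$.

In both cases there are $\Omega(q^{\theta+1})$ boxes, each of volume $\Omega(q^{-\theta-1})$. By (10), a point of a box is not shadowed by a point of a different box in the same or an earlier layer. It is also not shadowed by any point of $[0,\delta/2)^n$.

Give each layer, in order, a block of $\lfloor\tau/(nq)\rfloor$ observations. For each of them, draw a uniform point of $[0,\delta]^n$ and use it as the source if it lies in a box of the current layer. Otherwise, and for any observations after the last block, use a fresh uniform point of $[0,\delta/2)^n$. The sources are independent, and their successors have densities at most $\Lambda$.

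A block has length $\Omega(q^{\theta+1})$, so each box is hit with probability bounded away from zero. The first hit in each box is stored. Hence $\mathbb E|D_\tau|=\Omega(q^{\theta+1})=\Omega(\tau^\chi)$. □

For the maximum norm, the sources selected above form an antichain once reversed time is added as a coordinate. Accordingly, $n/(n+1)$ is also the exponent of the width of a random $(n+1)$-dimensional order [17].

*Proof (Theorem 4)* Suppose samples of the same type were stored at steps $t<u$ with $d(s_t,s_u)\le\delta$. Lemma 3 holds for any storage rule, so

$$
\hat V_u(s'_t)\le\hat V_t(s'_t)\le\hat V_u(s'_u)+\varepsilon_K.
$$

Then (5) holds at step $u$, a contradiction. Each type therefore has at most $P$ samples.

For the accuracy, apply the operator in (1) to $f=Q-\rho/(1-\gamma)$. At a pair $(s,a)$ with neighbors, the result is

$$
\min_{\hat s}Q(\hat s,a)-\frac{\gamma\rho}{1-\gamma}\ge f(s,a).
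$$

At any other pair it is $V_{\max}\ge f(s,a)$. Monotone iteration gives $\hat Q\ge f$, so $\hat V(s_0)\ge V(s_0)-\rho/(1-\gamma)$.

In the last episode $\hat Q$ is fixed, and every step has a neighbor satisfying (5). Thus

$$
\hat V(s_t)\le\hat r+\gamma\hat V(\hat s')\le r_t+\alpha\delta+\gamma\varepsilon_K+\gamma\hat V(s'_t).
$$

Multiply by $\gamma^t$, sum over $t<T$, and use $\hat V\le V_{\max}$. □

## 6 Examples

The following three examples are worked out exactly, without simulation.

### 6.1 An orbit on an interval

Let $S=[0,1]$, $\delta\le1/2$ and $\varepsilon_K<V_{\max}$, with one action and zero reward. Put $F(x)=x+\delta$ for $x\le\delta$ and $F(x)=x/2$ for $x\ge3\delta/2$, and interpolate linearly in between. This system is $(0,5/2)$-Lipschitz. From $\delta/2$, its orbit is $x_0,y_0,x_1,y_1,\dots$, where

$$
x_i=(1-2^{-i-1})\delta,\qquad y_i=x_i+\delta.
$$

When the stored sources are $x_0,\dots,x_i$, the function $\hat V$ equals $0$ on $[0,y_i]$ and $V_{\max}$ beyond it. The step $y_i\to x_{i+1}$ is then known, and the step $x_{i+1}\to y_{i+1}$ is not. So every second observation is stored, forever, although the true value function is constant.

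### 6.2 Neighborhoods without overlap

Let $X$ consist of $N$ separated points. The balls of $X^+$ then partition it into $N+1$ cells. For $X$ we have $P=G=N$ and $\kappa=1$, so Theorem 1 forces $N^2$ samples when $\varepsilon_K<1$.

Conversely, $\hat V_t$ is constant on cells. Each triple of source cell, action and successor cell is therefore stored at most once, giving at most $|A|(N+1)^2$ samples. Removing overlap makes the worst-case storage finite, but it is quadratic in the number of cells.

### 6.3 Episodes of one hundred steps

Take $\gamma=0.95$, $\lambda=0.2$ and $\varepsilon_K=0.1$. On the box of Theorem 2, the bound stated in [10] is at most $4\cdot200\cdot2=1600$ episodes, for any episode length. Theorem 2 exceeds this already at $T=21$. At $T=100$ it gives a system requiring more than $2^{90}$ episodes at radius $\delta_0$. It gives another requiring more than $2^{45}$ episodes at every radius in $[\delta_0,1.1\delta_0)$.

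## 7 Conclusion

The storage of the two-sided value test is governed by how often a union of balls can grow, which no packing number controls. This leads to infinite storage on an interval, to a stopping time of the order of exhaustive search, and to polynomial growth for smoothed data. The one-sided test has bounded storage and keeps the accuracy guarantee.

Our lower bounds concern storage and stopping. They invalidate the proof of the policy-mistake bound in [10, Theorem 1], but they do not refute its statement. We have not determined the exact dependence on $|A|$ and $L$ in Theorem 1. The lower bound in Theorem 3 uses restarts, so the exponent along a single noisy trajectory may be smaller.

## Appendix

We show that $N_\delta=\infty$ for $S=[0,1]^n$ with the maximum norm, when $n\ge2$ and $\delta<1/2$. The corresponding phenomenon for coverings of the whole Euclidean space is in [14, Sect. 5].

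Choose points $y_1,\dots,y_k$ whose first two coordinates are $(u_i,1-u_i)$, with distinct $u_i\in(\delta,1-\delta)$. Take $0<\eta<\delta$ with $2\eta<\min_{i\ne j}|u_i-u_j|$.

Given $z\in S$ with $z_1+z_2\ge1$, define $x$ by $x_l=\min(1,z_l+\delta-\eta)$ for $l=1,2$, and $x_l=z_l$ otherwise. Then $z$ is interior to $B(x)$ relative to $S$. If $x_1=1$ or $x_2=1$, this ball contains no $y_i$. Otherwise, $y_i\in B(x)$ forces

$$
z_1-\eta\le u_i\le1-z_2+\eta\le z_1+\eta,
$$

which holds for at most one $i$. The case $z_1+z_2\le1$ is symmetric.

By compactness, finitely many such balls cover $S$. Any minimal subcover of them has at least $k$ members, and $k$ is arbitrary.
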